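# QoS Routing by the Primal Simplex Method: An Exponential Lower Bound for Every Execution of the NBS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— The NBS algorithm of Xiao, Thulasiraman, and Xue solves the linear programming relaxation of the delay-constrained shortest path problem. It starts from a minimum delay tree, pivots only on links that leave the current paths, and calls Dijkstra's algorithm when no such pivot is available. Its known complexity bound is pseudo-polynomial, and it leaves the choice of the entering link open. We show that no way of making this choice gives a polynomial algorithm. We construct acyclic networks with $O(k)$ links and $O(k)$-bit weights on which every execution makes more than $2^k$ pivots and more than $2^k$ Dijkstra calls. During these calls, every feasible path in the basis costs more than $2^k$ times the optimum. A version with smaller weights forces $\Omega(D/\log D)$ calls, where $D$ is the largest link delay. The exponent of $D$ is best possible: if the most negative reduced cost is chosen after each call, then $O(n^2D\log(nCD))$ calls suffice on any network with $n$ nodes and largest link cost $C$.**

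***Index Terms*— Constrained shortest path, simplex method, pivot rules, degeneracy, lower bounds, QoS routing.**

## I. Introduction

A basic task in Quality-of-Service (QoS) routing is to find a cheapest path whose delay stays within a given bound. This is the Constrained Shortest Path (CSP) problem. Since it is NP-hard, practical methods often solve its linear programming relaxation and extract a path from the solution. The dual approach of Handler and Zang [8], also known as the LARAC algorithm [10], solves the relaxation with polynomially many shortest path computations [13].

Xiao, Thulasiraman, and Xue [15] developed a primal approach. Their Network Based Simplex (NBS) algorithm replaces all degenerate pivots by occasional calls to Dijkstra's algorithm, and in their experiments it outperforms LARAC on dense networks. They proved that it stops within $2n^3D^2C$ pivots. Holzhauser, Krumke, and Thielen [9] later analyzed a network simplex method for the more general budget-constrained flow problem. Their bounds, including an improved one for Dantzig's rule, are also pseudo-polynomial.

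The analysis in [15] allows any eligible link that leaves the current paths to enter the basis. One might therefore expect a careful selection rule to make NBS polynomial. Such rules exist for the simplex method on shortest path problems [7] and minimum cost flow problems [14]. Long runs of degenerate pivots can also be avoided in any linear program, given an improving feasible direction [12].

In this paper we show that NBS has no such rule. We construct a family of networks on which *all* executions are exponentially long. The bound therefore covers randomized rules, rules with memory, and rules that know the optimum in advance. It applies to the number of Dijkstra calls as well as to the number of pivots, so it separates NBS exponentially from LARAC in the operation they share. Stopping early does not help, because the feasible paths in the basis remain far from optimal for exponentially many calls.

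Earlier superpolynomial lower bounds for the simplex method on networks concern particular rules [5], [6], [16]. Black [3] treats large classes of rules on general polytopes. Exponential bounds for all rules are known for the active-set method with a nonlinear objective [1] and, in terms of the dimension, for certain lattice polytopes [4]. None of these applies to NBS, and we know of no earlier superpolynomial lower bound for it under any rule.

Our construction borrows two ideas: driving a counter by improving switches, as in [6], and numbering the paths of an acyclic graph by additive link weights, as in [2]. The new ingredient is to control Dijkstra's algorithm through the dual variable of the delay constraint. This variable swings between a low range and a high range, and its exact position encodes the next step of the counter. Each Dijkstra call makes that step available and hides all later steps behind paths that look better but have very large or very small delay.

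Section II describes the NBS algorithm, and Section III gives a convenient way of specifying costs and delays. Section IV presents the networks. Section V follows an arbitrary execution on them. Section VI derives the lower bound and a nearly matching upper bound on the number of calls, and Section VII summarizes the results.

## II. The RELAX-TCSP Problem and the NBS Algorithm

Let $G(V,E)$ be a directed network with $n$ nodes, $m$ links, source $s$, and destination $t$. We assume that every node can reach $t$ and that no link leaves $t$. Each link $e$ has a positive integer cost $c_e$ and a positive *even* delay $d_e$, with maxima $C$ and $D$. The delay bound $\Delta\ge3$ is *odd*. Such an instance is the transform, in the sense of [15, Section III], of the CSP instance with delays $d_e/2$ and bound $(\Delta-1)/2$.

An $s$-$t$ path $p$ is *feasible* if $d(p)\le\Delta$. The RELAX-TCSP problem is to minimize $\sum_e c_ex_e$ over nonnegative unit $s$-$t$ flows $x$ subject to

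$$\sum_e d_ex_e+w=\Delta,\qquad w\ge0 .$$

We use the following facts from [15, Sections IV–VI]. In each basis generated by NBS, every node other than $t$ has an outgoing basic link. Let $\gamma$ be the dual variable of the delay constraint. A basis has one of two forms.

1) The slack $w$ is basic and $\gamma=0$. The basic links form a tree directed toward $t$, and the flow uses its $s$-$t$ path.
2) The slack is nonbasic, and exactly one node, the *branching node*, has two outgoing basic links. The basic links contain two $s$-$t$ paths, one feasible and one infeasible. The flow is their convex combination of delay $\Delta$.

We call these $s$-$t$ paths the *basic paths* and write $X$ for the set of their nodes other than $t$.

The *active cost* of $e$ is $c_e+\gamma d_e$. All directed paths of basic links from $u$ to $t$ have the same active cost $y_u$. A link $e=(u,v)$ is *eligible* if its reduced cost $r(e)=c_e+\gamma d_e+y_v-y_u$ is negative. The reduced cost of $w$ is $\gamma$.

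A *Dijkstra call* keeps $\gamma$, the basic paths, and the potentials of their nodes. For every other node $u$ it solves

$$y_u=\min_{e=(u,v)}\{c_e+\gamma d_e+y_v\}$$

and makes a minimizing link the basic link of $u$.

**Algorithm 1** NBS [15]

```
Start from a tree of minimum delay paths to t
loop
   if γ < 0 then
      select w
   else
      if no link with tail in X is eligible then make a Dijkstra call
      if there is still no such link then stop
      select any eligible link with tail in X
   end if
   Pivot on the selected variable so that every node other than t
   keeps an outgoing basic link
end loop
```

All pivots of this algorithm are nondegenerate [15, Section VI]. An *execution* is a run of Algorithm 1 with any initial minimum delay tree, any choices of entering links, and any tie-breaking.

From here through Section VI-A the network is acyclic. Let $e=(u,v)$ be a nonbasic link with $u\in X$. A *candidate path* of $e$ follows a basic path from $s$ to $u$, takes $e$, and then follows basic links to $t$. Its active cost is $y_s+r(e)$. So $e$ is eligible exactly when its candidate path has smaller active cost than the basic paths.

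*Lemma 1:* Let $P$ and $Q$ be the basic paths, with branching node $a$. Let $e=(u,v)$ enter with candidate path $Q'$, where $Q'$ follows $P$ up to $u$ if $u$ is on $P$. Suppose that $Q'$ and $Q$ are both feasible or both infeasible, and that the part of $Q'$ starting at $v$ meets $P$ only in $t$. Then the new basic paths are $P$ and $Q'$, and outgoing basic links change only at $u$ and $a$.

*Proof:* Let $e'$ be the link by which $Q$ leaves $a$ if $u$ is on $P$, and the link by which $Q$ leaves $u$ otherwise. It lies on neither $P$ nor $Q'$. The convex combination $x'$ of $P$ and $Q'$ with delay $\Delta$ has positive coefficients and uses only $e$ and basic links. Since $x'_{e'}=0<x_{e'}$, the ratio test stops at $x'$.

The leaving link has zero flow in $x'$. Its tail is $u$ or $a$, because every node keeps an outgoing basic link. The only such link is $e'$. ■

## III. A Transformed Description of Costs and Delays

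We will specify active costs directly, as functions of a shifted dual variable $g=\gamma-\Gamma$. Each link receives a *profile*

$$\varphi_e(g)=\alpha_e+\beta_eg .$$

The profile $\varphi_p$ and the *slope* $\beta(p)$ of a path are the corresponding sums over its links. The *value* of a link or path is its profile at the current $g$.

*Lemma 2:* Let $G$ be acyclic, with every node on an $s$-$t$ path, and let $B,\Gamma$ be positive integers. Suppose that each $\alpha_e$ is an integer, each $\beta_e\ge-4B$ is an even integer, and $\beta_e=0$ unless $e$ enters $t$. Then there is a RELAX-TCSP instance on $G$ with the following properties.

a) For two paths with the same ends, the difference of their delays equals the difference of their slopes. The difference of their active costs equals the difference of their values at $g=\gamma-\Gamma$.

b) An $s$-$t$ path $p$ is feasible iff $\beta(p)\le0$.

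c) An $s$-$t$ path $p$ costs $\varphi_p(-\Gamma)-\mu(s)+n-1$, where $\mu(u)$ is the least value at $g=-\Gamma$ of a path from $u$ to $t$.

*Proof:* Take a topological numbering $\tau$, so that $\tau(s)=1$ and $\tau(t)=n$. For $e=(u,v)$ set

$$
\begin{aligned}
c_e&=\varphi_e(-\Gamma)+\mu(v)-\mu(u)+\tau(v)-\tau(u),\\
d_e&=\beta_e+2(\tau(v)-\tau(u))+4B\cdot\mathbf 1_{v=t},
\end{aligned}\tag{1}
$$

and let $\Delta=2(n-1)+4B+1$. The costs are positive integers and the delays are positive even integers. Along a path, all terms other than $\varphi_e(-\Gamma)$ and $\beta_e$ add up to quantities that depend only on its ends. This gives a) and c). For an $s$-$t$ path it also gives $d(p)-\Delta=\beta(p)-1$, which proves b). ■

By part a), eligibility and the outcome of a Dijkstra call can be decided from values. In Section V, $y_u$ denotes the value of a path of basic links from $u$ to $t$.

## IV. Structure of the Worst-Case Networks

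Fix integers $k,K\ge1$ and put

$$L=2^{k+2}-2,\quad M=2K(3k+4),\quad \Gamma=3M+1,\quad U=8ML,\quad B=8U .$$

### A. The Skeleton

The *skeleton* has nodes $a_j,a'_j$ for $0\le j\le k$ and $b_j,b'_j$ for $0\le j<k$. We call $j$ the *level* of these nodes and set $s=a_k$. Primed nodes have no children. If $v$ is $a_j$ or $b_j$ with $j\ge1$, its children are $a_{j-1},b_{j-1},v'$, in this order. If $v$ is $a_0$ or $b_0$, its only child is $v'$. A link goes from each node to each of its children.

A *route* is a directed path of the skeleton that starts at $s$. By induction, $2^{j+2}-2$ paths start at an unprimed node of level $j$, counting the path with no links. So there are $L$ routes. We list them in depth-first order as

$$\pi_1=(s),\ \pi_2,\ \ldots,\ \pi_L=(s,a'_k).$$

Let $v_N$ be the last node of $\pi_N$, and put $\pi_0=\pi_1$.

Each skeleton node has a *rank* $\rho$ and a *signal* $\sigma$:

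| Node | $a_j$ | $b_j$ | $a'_j$ | $b'_j$ |
|---|---|---|---|---|
| $\rho$ | $3j+1$ | $3j+2$ | $3j$ | $3j$ |
| $\sigma$ | $\max\{3j-2,0\}$ | $\max\{3j-2,0\}$ | $3j+2$ | $3j+3$ |

As an exception we set $\sigma(a'_k)=0$. All signals, and all ranks other than $\rho(s)$, lie in $\{0,\ldots,3k\}$. Ranks strictly decrease along links and strictly increase along the list of children of a node.

*Lemma 3:* The parity of the index of a route is determined by its last node. Moreover, for $1\le N<L$:

a) $\sigma(v_N)=\rho(v_{N+1})$.

b) The nodes of $\pi_{N-1}$ and $\pi_N$ induce an out-tree rooted at $s$, and $v_{N+1}$ is not among them.

c) If $\pi_i$ is a prefix of $\pi_{N-1}$ or $\pi_N$ followed by one node of rank at most $\sigma(v_N)$, then $i\le N+1$.

*Proof:* The earlier siblings of a node are unprimed, so each accounts for an even number of routes. Appending a node to a route therefore changes the parity of its index. The length of a route is determined by its last node, and the first statement follows.

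The step from one route to the next has one of three forms:

$$\pi v\to\pi vz,\qquad \pi a_ja'_j\to\pi b_j,\qquad \pi v\,b_jb'_j\to\pi vv',\tag{2}$$

where in the first form $v$ is unprimed and $z$ is its first child. Part a) follows from the table.

By (2), two consecutive routes together have at most one unprimed node on each level, except that both $a_j$ and $b_j$ may occur on the lowest level. So each of their nodes other than $s$ has exactly one parent among these nodes, and they induce an out-tree.

Also by (2), $v_{N+1}$ is not on $\pi_N$. The route $\pi_{N-1}$ has nodes outside $\pi_N$ in only two cases. If $v_N=b_j$, these nodes are $a_j,a'_j$, while $v_{N+1}$ is the first child of $b_j$. If $v_N$ is primed of level $j\ge1$, they are $b_{j-1},b'_{j-1}$, while $v_{N+1}$ has level at least $j$. This proves b).

For c), write $\pi_i=\pi z$ and suppose $i>N+1$. The routes with prefix $\pi$ form an interval of the list. This interval contains $\pi_i$ and a route of index at most $N$, so it contains $\pi_{N+1}$. Also $\pi\ne\pi_{N+1}$, since $\pi$ has index at most $N$. Thus $z$ is a later sibling of a node of $\pi_{N+1}$. Hence $\rho(z)>\rho(v_{N+1})=\sigma(v_N)$, a contradiction. ■

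Next let $\omega(v)=2(3M-\sigma(v))$, so that $0<\omega(v)\le6M$. Define $H_0<H_1<\cdots<H_L$ by

$$H_1=0,\qquad H_N-H_{N-1}=\omega(v_N)\quad(1\le N\le L).\tag{3}$$

These numbers can be realized by link weights. Put

$$W(v)=\omega(v)+\sum_{z\text{ child of }v}W(z),\qquad
\eta(v,z)=\omega(z)+\sum_{u\text{ child of }v\text{ before }z}W(u).$$

The routes listed strictly between $\pi v$ and $\pi vz$ are those that extend $\pi v$ through an earlier child of $v$. Hence the weights $\eta$ along $\pi_N$ add up to $H_N$ for $1\le N\le L$.

### B. The Network

The nodes of $G$ are the skeleton nodes, the destination $t$, a *guard* $[v,z]$ for each skeleton link $(v,z)$, and three *hubs* $f_i,h_i,h'_i$ for each $i=0,\ldots,3k$. Define

$$S_i(\xi)=2B(\xi+2M-i),\qquad T_i(\xi)=B\left(\xi+M-i-\tfrac12\right).$$

The links and their profiles are as follows.

| Kind | Link | Profile |
|---|---|---|
| inner | $v\to[v,z]$ | $-\eta(v,z)$ |
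| inner | $[v,z]\to z$ and $[v,z]\to f_{\rho(z)}$ | $0$ |
| inner | $z\to h_{\rho(z)}$, for each skeleton node $z\ne s$ | $1$ |
| inner | $h_i\to h'_i$ | $1$ |
| exit | $v\to t$, for each skeleton node $v\ne a'_k$ | $2g$ if the routes ending at $v$ have odd index, otherwise $0$ |
| exit | a second link $s\to t$ | $\omega(s)$ |
| final exit | $a'_k\to t$ | $-2B(M-1)$ |
| steep, of rank $i$ and sign $\varepsilon$ | from each of $f_i,h_i,h'_i$ to $t$, for $\varepsilon=\pm1$ | $S_i(\varepsilon g)$ |
| shallow, of rank $i$ and sign $\varepsilon$ | $h'_i\to t$, for $\varepsilon=\pm1$ | $T_i(\varepsilon g)$ |
| start | $s\to t$ | $4B(4M-g)$ |
| start | $u\to t$, for each node $u\ne s,t$ | $3B(10M-g)$ |

The skeleton has $4k+2$ nodes and $6k-1$ links, so $n=19k+5$ and $m=72k+14$. The network satisfies the hypotheses of Lemma 2, and we give it the costs and delays (1).

Parallel links occur only into $t$. They can be removed by subdividing each one and placing its profile on the second half. A subdividing node has a single outgoing link, which is always basic, so the executions are unaffected.

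For $1\le N\le L$, let $P_N$ be the $s$-$t$ path that follows $\pi_N$ through the guards and then takes the exit of $v_N$. Let $P_0$ be the second exit of $s$. Then

$$\varphi_{P_N}(g)=-H_N+\bigl(1-(-1)^N\bigr)g\qquad(0\le N<L).\tag{4}$$

For $0\le N\le L$, the path $P_N$ is feasible iff $N$ is even.

A path of inner links has a constant profile in $[-H_L,2]$, and $H_L\le6M(L-1)$. Consequently,

$$|\varphi_p(g)|\le U\quad\text{for }|g|\le\Gamma\tag{5}$$

whenever $p$ consists of inner links and at most one exit other than the final exit.

*Lemma 4:* Every feasible path other than $P_L$ costs more than $K\,c(P_L)$. In particular, $P_L$ is the optimal solution of the CSP problem.

*Proof:* Take $g=-\Gamma$. Every link into $t$ has value at least $S_{3k}(-\Gamma)=-2B(M+3k+1)$. So $\mu(s)\ge-2B(M+3k+1)-U$. The value of $P_L$ is at most $-2B(M-1)$, and Lemma 2c) gives

$$c(P_L)\le 2B(3k+2)+U+n\le2B(3k+3).$$

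Any other feasible path ends in a nonfinal exit, a start link, or a link of sign $-1$. Links of the last two kinds have positive value, so the path has value at least $-U$ by (5). Its cost thus exceeds $c(P_L)$ by at least $2B(M-1)-U$, which is greater than $2BK(3k+3)$. ■

## V. The NBS Algorithm on the Constructed Networks

*Definition 1:* For $1\le N<L$, an execution is in *state $N$* if its basic paths are $P_{N-1}$ and $P_N$ and it is about to make a Dijkstra call.

We show that every execution passes through the states $1,2,\ldots,L-1$ in order.

### A. Initialization

*Lemma 5:* Every execution reaches state 1 after two pivots. Until then, each basic path is a single link.

*Proof:* The start link $J$ of $s$ has smaller slope than every other $s$-$t$ path, so it is the initial basic path. From every other node, each minimum delay path ends in a start link. As long as only links of $s$ have changed, a candidate path through a guard therefore has value at least

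$$3B(10M-g)-U=\varphi_J(g)+B(14M+g)-U>\varphi_J(g)$$

for $g\ge-\Gamma$. In each basis below, $X=\{s\}$, $g\ge-\Gamma$, and $y_s\le\varphi_J(g)$. So only the links $P_0$ and $P_1$ can be selected.

Initially $g=-\Gamma$ and both are eligible. If $P_0$ enters first, it replaces $J$, since it is feasible. Then $P_1$ is still eligible, and it replaces $w$. If $P_1$ enters first, it replaces $w$, and $\varphi_J(g)=2g$ gives $g=8BM/(2B+1)>3M$. Then $\omega(s)<2g$, so $P_0$ is eligible, and it replaces $J$.

In both cases the basic paths become $P_0$ and $P_1$, with $g=3M-\sigma(s)$. Now $\gamma>0$ and no link of $s$ is eligible. ■

### B. The Outcome of a Dijkstra Call

For the rest of this section fix $N$ with $1\le N<L$, and put

$$\varepsilon=(-1)^N,\qquad \xi=\varepsilon g,\qquad \sigma=\sigma(v_N).$$

Let $Y$ be the set of nodes other than $t$ on $P_{N-1}$ or $P_N$. Unlike $X$, this set stays fixed as the algorithm pivots.

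For an $s$-$t$ path $p$, regard $\delta_p=\varphi_p-\varphi_{P_N}$ as a function of $\xi$. While $P_N$ is a basic path, a link with candidate path $p$ is eligible iff $\delta_p(\xi)<0$. By (4), for $0\le j<L$,

$$\delta_{P_j}(\xi)=\begin{cases}H_N-H_j,& j\equiv N\pmod 2,\\ H_N-H_j+2\xi,&\text{otherwise.}\end{cases}\tag{6}$$

In state $N$ we have $\delta_{P_{N-1}}(\xi)=0$. So by (3), $\xi$ equals

$$\xi_N=-3M+\sigma .$$

Call a rank $i$ *open* if $i\le\sigma$ and *closed* otherwise.

*Lemma 6:* The Dijkstra call in state $N$ assigns the following basic links to the nodes outside $Y\cup\{t\}$.

a) The hub $f_i$ takes its steep link of sign $\varepsilon$. If $i$ is closed, so do $h_i$ and $h'_i$. If $i$ is open, $h_i$ takes its link to $h'_i$, and $h'_i$ takes its shallow link of sign $\varepsilon$.

b) A skeleton node $z$ takes its link to $h_{\rho(z)}$.

c) A guard $[v,z]$ takes its link to $z$ if $z\notin Y$ and $\rho(z)$ is open. Otherwise it takes its link to $f_{\rho(z)}$.

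*Proof:* Evaluate $S_i$ and $T_i$ at $\xi_N$ and put $\kappa_i=\min\{S_i,T_i\}$. Then

$$S_i-T_i=B\left(\sigma-i+\tfrac12\right),\qquad S_i=2B(\sigma-M-i)\le-2B,\qquad \kappa_{i-1}\ge\kappa_i+B .$$

Start links and links of sign $-\varepsilon$ have positive value. This proves a). It also shows that $y_{f_i}=S_i$, and that $y_{h_i}$ equals $T_i+1$ for open $i$ and $S_i$ for closed $i$.

We prove b) and c) by induction on $i=\rho(z)$, together with the bound $y_{[v,z]}\ge\kappa_i$ for guards outside $Y$.

Let $z\notin Y$. Its link to $h_i$ gives value at most $\kappa_i+2$. The guards following $z$ lie outside $Y$, so a link to one of them gives at least $\kappa_{i-1}-U>\kappa_i+2$. A nonfinal exit gives at least $-U>\kappa_i+2$. The final exit occurs only for $i=3k$, and

$$-2B(M-1)>-2BM+2\ge\kappa_{3k}+2 .$$

This proves b).

A guard $[v,z]\notin Y$ compares $S_i$ with $y_z$. If $z\in Y$, then $y_z\ge-U>S_i$ by (5). If $z\notin Y$, then $y_z=T_i+2<S_i$ for open $i$, and $y_z=S_i+1$ for closed $i$. This proves c) and the bound on $y_{[v,z]}$. ■

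We call the links in Lemma 6 *default links*. No default link enters $Y$.

### C. The Pivots Between Two Calls

*Lemma 7:* Let $p$ be an $s$-$t$ path.

a) If $p$ ends in a link of rank $i$ and sign $\varepsilon$, then $\delta_p$ is strictly increasing. Its zero $\theta(p)$ lies within $1/4$ of $-2M+i$ if that link is steep, and within $1/4$ of $-M+i+1/2$ if it is shallow.

b) Let $\xi_N\le\xi\le3M$. Then $\delta_p(\xi)\ge0$ if $p=P_j$ with $j\le N$, or if $p$ ends in a start link. The same holds if $\xi\le0$ and $p$ ends in a link of sign $-\varepsilon$.

*Proof:* For $|\xi|\le3M$, (5) shows that $\delta_p(\xi)$ differs from the value of the last link of $p$ by at most $2U=B/4$. In a), the slope of $\delta_p$ is at least $B-2$, and the location of its zero follows from the definitions of $S_i$ and $T_i$.

In b), the claim for $P_j$ follows from (6), since $H_N-H_j+2\xi\ge H_N-H_{N-1}+2\xi_N=0$ for $j<N$. A start link has value at least $4BM$. For $\xi\le0$, a link of sign $-\varepsilon$ has value at least $B(M-3k-1/2)$. Both bounds exceed $B/4$. ■

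We call $\theta(p)$ the *threshold* of $p$. Since $M\ge6k+8$, the thresholds are ordered according to the last link of the path:

$$\xi_N<\theta(\text{steep})<\theta(\text{shallow, rank }0)<\cdots<\theta(\text{shallow, rank }3k)<0 .\tag{7}$$

*Lemma 8:* Let $N\le L-2$. An execution in state $N$ makes one Dijkstra call and then at least two pivots, and arrives in state $N+1$. The path $P_L$ does not become a basic path in between.

*Proof:* By Lemma 3b), $Y$ induces an out-tree of $G$ rooted at $s$, and a guard $[v,z]$ with $v,z\in Y$ is itself in $Y$.

Call an $s$-$t$ path a *decoy* if it starts inside $Y$, leaves $Y$ for a node other than $t$, and then follows default links. By Lemma 6, its part outside $Y$ has one of the following forms, in which $z\notin Y$ and $i=\rho(z)$ whenever $z$ occurs.

- *Steep decoys:* $(f_i,t)$ for any $i$, and $(h_i,t)$ or $([v,z],f_i,t)$ for closed $i$.
- *Shallow decoys of rank $i$:* $(h_i,h'_i,t)$ or $([v,z],z,h_i,h'_i,t)$ for open $i$.

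The slope of a decoy has sign $\varepsilon$. So a decoy, like $P_{N-1}$ and $P_{N+1}$, is feasible exactly when $P_N$ is infeasible.

Consider the following property, which holds immediately after the call.

> **(I)** The basic paths are $P_N$ and a path $Q$ that is either $P_{N-1}$ or a decoy. Every node outside $Y\cup\{t\}$ has its default link as its only outgoing basic link.

Under (I), $\xi$ equals $\xi_N$ or $\theta(Q)$. Hence $\xi_N\le\xi<0$ and $\gamma=\Gamma+\varepsilon\xi>0$, so $w$ is not selected. By Lemma 7b), start links and links of sign $-\varepsilon$ are not eligible. We examine the remaining nonbasic links $e$ with tail $u\in X$.

**Case 1:** $u\in Y$. If the candidate path goes from $Y$ directly to $t$, then it ends in a start link or equals $P_j$ with $j\le N$, and $e$ is not eligible. Otherwise the candidate path is a decoy.

If the head of $e$ is in $Y$, then $e$ is the only link from $Y$ into it. Since $e$ is nonbasic, neither this head nor any of its descendants in the out-tree lies on $P_N$. Default links do not enter $Y$. So after $e$ the candidate path meets $P_N$ only in $t$. If $e$ enters, Lemma 1 applies, and (I) is preserved because $u$ and the branching node are in $Y$.

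**Case 2:** $u\notin Y$ and $Q$ is a steep decoy. Then $e$ is $h_i\to h'_i$ or $[v,z]\to z$, and the rank concerned is closed. By Lemma 6 the candidate path has profile $\varphi_Q+1$. So $e$ is not eligible.

**Case 3:** $u\notin Y$ and $Q$ is a shallow decoy of rank $i$. Suppose first that $e$ is not the exit of $z$. By Lemma 6, its candidate path ends in a link of sign $\varepsilon$ that is either steep, or shallow of rank less than $i$. By (7) its threshold is less than $\theta(Q)=\xi$, so $e$ is not eligible.

If $e$ is the exit of $z$, then its candidate path is $P_j$ with $j\le N+1$, by Lemma 3c). By Lemma 7b) and (6), $e$ is eligible iff $j=N+1$.

Now write $z^*=v_{N+1}$, and let $v^*$ be its predecessor on $\pi_{N+1}$. By (2), $v^*$ is on $P_N$. By Lemma 3, $z^*\notin Y$ and $\rho(z^*)=\sigma$. Let $Q^*$ be the shallow decoy of rank $\sigma$ that follows $P_{N+1}$ as far as $z^*$. The three cases show that every pivot preserves (I), except for the entry of the exit of $z^*$ when $Q=Q^*$.

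*No further call is made while (I) holds.* If $Q=Q^*$, the exit of $z^*$ is eligible. If $Q\ne Q^*$, the link $e^*$ from $v^*$ to $[v^*,z^*]$ is nonbasic and has candidate path $Q^*$. We show that it is eligible.

If $Q$ is not a shallow decoy of rank $\sigma$, then (7) gives $\xi<\theta(Q^*)$, as required. If it is, then $Q$ follows a route $\pi_j$ and then enters $h_\sigma$. Here $j\le N$, by Lemma 3c) and $Q\ne Q^*$. Thus $\varphi_Q-\varphi_{Q^*}=H_{N+1}-H_j>0$, and again $e^*$ is eligible.

Every pivot lowers the cost, so (I) cannot hold forever. Eventually $Q=Q^*$ and the exit of $z^*$ enters. This takes at least two pivots, since initially $Q=P_{N-1}$. By Lemma 1 the basic paths become $P_N$ and $P_{N+1}$, and $z^*$ is the only node outside $Y$ that has lost its default link.

*A call is now forced.* By (3) and (6), $\xi=3M-\sigma(v_{N+1})$. This lies in $(0,3M]$, so $\gamma>0$. The set $X$ is contained in $Y\cup\{[v^*,z^*],z^*\}$ and contains no hub. No candidate path returns to $Y$ after leaving it. Hence every candidate path is of one of three kinds.

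1) It ends in a start link.
2) It ends in the default link of a hub, which has sign $\varepsilon$.
3) It ends in an exit of a node of $Y\cup\{z^*\}$. Then it is $P_j$ with $j\le N+1$, where for $z^*$ we use Lemma 3c).

In each case $\delta_p(\xi)\ge0$. For the first and third kinds this follows from Lemma 7b) and $\delta_{P_{N+1}}(\xi)=0$. For the second it follows from (7), as all thresholds are negative. So no link with tail in $X$ is eligible, and the execution is in state $N+1$. ■

## VI. Complexity Analysis and Performance Bounds

### A. The Lower Bound

*Theorem 1:* For all integers $k,K\ge1$ there is a RELAX-TCSP instance on an acyclic network with

$$n=19k+5,\qquad m=72k+14,\qquad D=\Theta(Kk2^k),\qquad C=O(K^2k^22^k),$$

on which every execution of Algorithm 1 has the following properties.

a) It makes at least $2^{k+2}-3$ Dijkstra calls and at least $2^{k+3}-6$ pivots.

b) Up to and including call number $2^{k+2}-3$, every feasible basic path costs more than $K$ times the optimum of the CSP problem.

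*Proof:* By Lemmas 5 and 8, every execution on the network of Section IV passes through the states $1,\ldots,L-1$. Each state is preceded by at least two new pivots and followed by a call. Since $L-1=2^{k+2}-3$, this proves a). The path $P_L$ is never a basic path during this time, so b) follows from Lemma 4.

By (1), $4B\le D\le6B+2n$. All link values at $g=-\Gamma$, and all numbers $\mu(u)$, are $O(BM)$ in absolute value, so $C=O(BM)$. Finally, $M=\Theta(Kk)$ and $B=64ML=\Theta(Kk2^k)$. ■

With $K=2^k$ the weights still have $O(k)$ bits. So even if NBS returns the best feasible path it has held, as in the experiments of [15], it needs exponentially many calls to come within a factor $2^k$ of the optimum.

*Corollary 1:* There are instances with arbitrarily large $D$, $m=O(\log D)$, and $\log C=O(\log D)$ on which every execution of Algorithm 1 makes $\Omega(D/\log D)$ Dijkstra calls. For any fixed $0<\lambda\le1$, no selection rule bounds its number of calls, or of pivots, by

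$$\operatorname{poly}(m,\log C)\,D^{1-\lambda}\qquad\text{or}\qquad\operatorname{poly}(m,\log D)\,C^{1-\lambda}.$$

*Proof:* Take $K=1$ in Theorem 1. Then $D/\log D=\Theta(2^k)$, while both displayed expressions are $o(2^k)$. ■

The long executions are caused by the way NBS avoids degenerate pivots. From the same initial basis, the ordinary simplex method can make $P_L$ its basic path in at most three pivots. It first enters the final exit, and then the link from $[s,a'_k]$ to $a'_k$ if that link is nonbasic. These pivots are degenerate. It then enters the link from $s$ to $[s,a'_k]$. Each of these links is eligible, because it replaces a path of positive value ending in a start link by a path of negative value.

### B. The Exponent of $D$ Is Best Possible

The following bound holds on all networks. Its proof is the standard geometric improvement argument for Dantzig's rule, used also in [9] and [11].

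*Theorem 2:* Suppose that, in the first pivot after each Dijkstra call, Algorithm 1 selects a link of most negative reduced cost. Then it makes at most $2+n^2D\ln(n^3CD^2)$ calls.

*Proof:* Let $(x^*,w^*)$ be the optimal solution at which the algorithm stops. It is a convex combination of at most two simple paths, so $\sum_ex^*_e\le n$.

After a call, $\gamma\ge0$ and every eligible link has its tail in $X$. If $x$ is the current flow and $e_0$ is the selected link, the optimality gap therefore satisfies

$$cx-cx^*=-\sum_er(e)x^*_e-\gamma w^*\le n\,|r(e_0)| .$$

The flows in a basic solution have a common denominator of at most $nD$, namely 1 or the absolute delay of the cycle in the basis. The pivot is nondegenerate, so it gives $e_0$ a flow of at least $1/(nD)$. Hence it multiplies the gap by at most $1-1/(n^2D)$. No other pivot increases the gap.

The initial gap is at most $nC$, and a positive gap is at least $1/(nD)^2$. If there are $q\ge2$ calls, the gap at call $q-1$ is positive. So

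$$\frac1{(nD)^2}\le nC\left(1-\frac1{n^2D}\right)^{q-2},$$

and the bound follows. ■

By Corollary 1 and Theorem 2, on instances with $m$ and $\log C$ polylogarithmic in $D$, the best selection rule makes $D^{1\pm o(1)}$ Dijkstra calls in the worst case.

## VII. Summary

We have shown that no choice of entering links turns the pseudo-polynomial bound for the NBS algorithm into a polynomial one. On sparse acyclic networks, every execution can be forced to make $2^{\Omega(m)}$ pivots and Dijkstra calls while holding only feasible paths that are exponentially more expensive than the optimum. For the number of calls, the resulting dependence on the largest delay is tight up to factors polynomial in the input size. We have not determined the exact dependence of the number of *pivots* on $C$ and $D$.

The lower bound concerns NBS as specified in [15], which starts from a minimum delay tree and calls Dijkstra's algorithm only when no link leaving the basic paths is eligible. It does not apply to the other algorithm of [15], which permits degenerate pivots. It also requires large weights, as the upper bound in [15] shows it must, and so it is consistent with the good performance reported there for weights of at most 200.
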